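\documentclass[final,sort&compress,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Classification of Power Law Delays in Mass Action Activation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control models of blood coagulation describe the delay between a trigger dose and the response by a fitted power law, which is attributed to mass action kinetics. This paper derives the delay from the kinetics. We treat activation networks, which are positive systems with catalytic activation of any order, finite precursor pools, and first-order inactivation. For almost all rate constants and all small doses, the time for the output to reach a fixed low threshold is either infinite or, within a logarithmic factor, a piecewise power law of the doses. The exponents are rational and are given by linear programs. When the exponent $k$ for a dose $\eps$ is positive, the delay has exact order $\eps^{-k}$ or $\eps^{-k}(\log_m(1/\eps))^{1/r}$, where $\log_m$ is an iterated logarithm and $r\geq1$ is rational. All of these laws occur, and a graph test decides which one applies. If every feedback loop contains a species that is not inactivated, then the law is independent of the rate constants, and in the pure power case the prefactor converges. An inhibitor-free coagulation network has $k=1/3$; the published experimental fit is $0.322$. Examples show that the classification fails for general mass action systems.
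\end{abstract}

\end{frontmatter}

\section{Introduction}
Biochemical networks are positive systems, and many of them respond to a small stimulus only after a long quiet period. Low-order control models represent this period as an input delay. For human coagulation, the measured delay is well fitted by a power law $\tau=\gamma\eps^{-k}$ of the trigger concentration $\eps$ \cite{menezes}. Ghetmiri and Menezes \cite{source} based a class of tracking problems on this law. They attribute it to mass action kinetics, and they take $\gamma$ and $k$ to be unknown because the network is only partly characterized.

The form of the delay matters for design. Predictor feedback compensates a state-dependent delay when the delay function is known \cite{bekiaris,li}. For unknown delays, the adaptive design in \cite{bresch} treats a constant delay, and the robust design in \cite{obuz} gives an ultimate error bound. These works take the delay model as given. They do not ask when a reaction network produces a power law, or what must be known about the network to find the exponent.

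Such questions have been answered for particular mechanisms. These include enzyme chains \cite{levine,hemker}, clock reactions \cite{billingham}, and protein assembly, where the exponent is used to infer the mechanism \cite{flyvbjerg,knowles}. Activation thresholds of coagulation feedback loops are analyzed in \cite{beltrami}. For general networks, power geometry, tropical model reduction, and multiscale analysis rescale each species by a power of a small parameter and retain the dominant monomials \cite{bruno,radulescu,kang}. We use that idea. It does not by itself give the delay, since the reduced system may blow up, may be needed on unbounded time intervals, and changes whenever a pool is exhausted. Rational exponents for steady-state quantities can be obtained from Puiseux expansions \cite{peng}, but passage times are not algebraic. We know of no earlier result that determines the delay of an arbitrary activation network.

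This paper does so in the limit of small doses, under a nondegeneracy condition that holds for almost all rate constants. The contributions are:
\begin{enumerate}[(1)]
\item a piecewise power law with rational exponents that gives every finite delay within a logarithmic factor, uniformly over all small combinations of doses;
\item the complete list of orders that the delay can have when its exponent is positive, with a necessary and sufficient test for a pure power law;
\item for networks in which every feedback loop contains a species that is not inactivated, a proof that the order depends only on the wiring, and that the prefactor $\gamma$ exists in the pure power case.
\end{enumerate}

Section~\ref{sec:motiv} introduces a coagulation network. Section~\ref{sec:theory} constructs the delay law and states the theorems. Section~\ref{sec:app} applies them and shows their limits, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

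\section{Biomolecular Problem Motivation}\label{sec:motiv}
Clotting starts with the complex E of tissue factor and factor VIIa, and ends with thrombin (factor IIa). Write $\mathrm{A}\leftarrow\mathrm{B}\cdot\mathrm{C}$ when B and C together catalyze the formation of A from its precursor. Without inhibitors and factor XI, the main reactions are
\begin{equation}\label{coag}
\begin{gathered}
\mathrm{IXa}\xleftarrow{\kappa_1}\mathrm{E},\qquad
\mathrm{Xa}\xleftarrow{\kappa_2}\mathrm{E},\qquad
\mathrm{Xa}\xleftarrow{\kappa_3}\mathrm{IXa}\cdot\mathrm{VIIIa},\\
\mathrm{IIa}\xleftarrow{\kappa_4}\mathrm{Xa},\qquad
\mathrm{IIa}\xleftarrow{\kappa_5}\mathrm{Xa}\cdot\mathrm{Va},\qquad
\mathrm{Va}\xleftarrow{\kappa_6}\mathrm{IIa},\qquad
\mathrm{VIIIa}\xleftarrow{\kappa_7}\mathrm{IIa}.
\end{gathered}
\end{equation}
The effective constants $\kappa_i$ vary between patients.

After a dose $\eps$ of E, the shortest route to thrombin has two steps and produces an amount of order $\eps t^2$. This suggests $k=1/2$. The loop through factor VIIIa becomes effective at times of order $\eps^{-1/4}$, which suggests $k=1/4$. The fitted exponent reported in \cite{source} is $0.322$. We will see that the exponent of \eqref{coag} is $1/3$ for all positive rate constants.

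\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Formulation}
Vector inequalities are componentwise, and $u\gg0$ means that every component is positive. We write $\one_\Sigma$ for the indicator vector of a set $\Sigma$, $\rho$ for the spectral radius, and $\log_m$ and $\exp_m$ for $m$-fold iterates. The notation $f\asymp g$ means that $f/g$ lies between positive constants for small $\eps$.

Each species $i=1,\dots,n$ has a precursor form and an active form, and $x_i\in[0,1]$ is the active fraction. A \emph{reaction} is a pair $(i,\alpha)$, where $\alpha\neq0$ is a vector of non-negative integers. Its \emph{product} is $i$, and species $j$ is a \emph{catalyst} with multiplicity $\alpha_j$. Active species return to their pools at rates $d_i\geq0$. For a finite set $R$ of reactions, mass action gives the \emph{activation network}
\begin{equation}\label{model}
\dot x_i=(1-x_i)\,p_i(x)-d_ix_i,\qquad
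p_i(x)=\sum_{(i,\alpha)\in R}\kappa_{i\alpha}x^\alpha,\qquad \kappa_{i\alpha}>0 .
\end{equation}
The species in $P=\{i:d_i=0\}$ are \emph{persistent}, and those in $L=\{i:d_i>0\}$ are \emph{labile}. We put $z=x_L$. A \emph{labile cycle} is a cycle of labile species, possibly of length one, in which each is a catalyst for the next.

A nonempty set $\mathcal T\subset P$ of \emph{triggers} receives doses $x_i(0)=\xi_i>0$, and all other species start at zero. The \emph{wiring} is the triple $(R,P,\mathcal T)$. Species~1 is the output, and the delay is
\[
\tau(\xi)=\inf\{t\geq0: x_1(t)\geq\theta\}.
\]
System \eqref{model} is cooperative on $[0,1]^n$, and $\dot x(0)\geq0$. Hence the comparison principle applies and $x(t)$ is nondecreasing \cite[Ch.~3]{smith}. We use both facts throughout.

\begin{assumption}\label{as:reach}
The species can be ordered so that each non-trigger is the product of a reaction whose catalysts all precede it.
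\end{assumption}
\noindent This loses no generality, since species that cannot be reached in this way stay at zero and can be deleted.

For $\Sigma\subset P$, freeze $x_P=\one_\Sigma$. The equilibria of the labile equations are then the fixed points of the monotone map $\Phi_\Sigma$ with components $p_i(\one_\Sigma,z)/(p_i(\one_\Sigma,z)+d_i)$, $i\in L$.

\begin{assumption}\label{as:nondeg}
For every $\Sigma\subset P$, the matrix $I-\Phi_\Sigma'(z)$ is nonsingular at every fixed point $z\in[0,1]^L$.
\end{assumption}

\begin{lemma}\label{lem:labile}
\begin{enumerate}[(a)]
\item For any $\kappa_{i\alpha}$, Assumption~\ref{as:nondeg} holds for almost every $(d_i)_{i\in L}$. If there is no labile cycle, then it always holds, and $\Phi_\Sigma$ has a unique fixed point whose support depends only on $\Sigma$ and the wiring.
\item Under Assumption~\ref{as:nondeg}, there is a least fixed point $z^\Sigma$ among those with $\rho(\Phi_\Sigma')<1$. Moreover, there are $\vartheta<1$ and $C$ with the following property. If $x_P$ is frozen at $\vartheta\one_\Sigma$ and $z(0)\geq\delta\one$, where $0<\delta\leq1/2$, then $z(t)\geq z^\Sigma/2$ for $t\geq C\log(1/\delta)$.
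\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} See Appendix.

A labile output levels off at the values $z_1^\Sigma$, so we place the threshold below the positive ones.

\begin{assumption}\label{as:thr}
The threshold satisfies $0<\theta<1$. If the output is labile, then also $\theta\leq z_1^\Sigma/2$ whenever $z_1^\Sigma>0$.
\end{assumption}
\noindent The problem is to determine $\tau(\xi)$ for small $\xi$.

\subsection{Delay Law Development}\label{sec:law}
Once the species in $\Sigma$ are almost fully active, all species in $B_\Sigma=\Sigma\cup\supp z^\Sigma$ soon reach order one. We call $\Sigma$ a \emph{cut} if $1\notin B_\Sigma$. We will assign a waiting time to every $\Sigma$, and the slowest cut will determine the delay.

Let $V=P\setminus\Sigma$. Take a reaction with product $i\in V$ and delete its catalysts in $B_\Sigma$. Replace each remaining occurrence of a labile catalyst by the catalysts of one of its own reactions, and repeat both operations. Each substitution that terminates gives a monomial in $x_V$, possibly the constant $1$. For each $i$, keep the monomials $x^\alpha$ that are minimal under divisibility. The pairs $(i,\alpha)$ form the \emph{reduced network} $R_\Sigma$. It is finite, because a minimal monomial can be obtained without repeating a labile species along a branch of the substitution. It inherits Assumption~\ref{as:reach}.

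Write the doses as $\xi_i=\eps^{w_i}$, with $w\gg0$ and $0<\eps<1$. If the concentrations have sizes $\eps^{a_i}$, then during a time $\eps^{-k}$ the reaction $(i,\alpha)$ produces an amount $\eps^{\langle\alpha,a\rangle-k}$. This motivates the linear program
\begin{equation}\label{LP}
k_\Sigma(w)=\max\Big\{k:\ a\in\mathbb R_+^V,\quad a_i\leq w_i\ \ (i\in\mathcal T\cap V),\quad a_i+k\leq\langle\alpha,a\rangle\ \ \big((i,\alpha)\in R_\Sigma\big)\Big\}.
\end{equation}
We set $k_\Sigma=\infty$ if $R_\Sigma$ is empty. Suppose that it is not. Then $(k,a)=(0,0)$ is feasible, and Assumption~\ref{as:reach} bounds all feasible pairs with $k\geq0$ by a constant times $\max_i w_i$. The dual polyhedron is rational and does not depend on $w$. Thus $k_\Sigma(w)=\min_{\beta\in\mathcal B_\Sigma}\langle\beta,w\rangle$ for a finite set $\mathcal B_\Sigma$ of non-negative rational vectors. When every cut has a nonempty reduced network, define
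\begin{equation}\label{Pi}
\Pi(\xi)=\max_{\text{cuts }\Sigma}\ \min_{\beta\in\mathcal B_\Sigma}\ \xi^{-\beta},
\end{equation}
with $\Pi=1$ if there is no cut.

Logarithmic factors depend on the active constraints. At $k=k_\Sigma(w)$, the feasible vectors form a compact set that is closed under componentwise maxima. Let $a$ be its greatest element. Call a trigger or a reaction \emph{tight} if its constraint is an equality at $a$. The \emph{tight graph} has an arc $j\to i$ for every tight reaction $(i,\alpha)$ with $\alpha_j\geq1$. The monomial $x^\alpha/x_j$ is the \emph{cofactor} of this arc. A strongly connected component is \emph{explosive} if it contains the product and at least two catalysts, counted with multiplicity, of one tight reaction.

We call $\Sigma$ \emph{pure} if some $a_i$ is zero or some component is explosive. If $\Sigma$ is not pure, we go through the components in topological order and give each species a \emph{type} $(m_i,r_i)$. A type describes growth like $\exp_{m_i}(s^{r_i})$, and types are ordered lexicographically.

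Suppose first that $i$ lies on no cycle and all of its predecessors $j$ have $m_j=0$. Then $m_i=0$, and $r_i$ is the maximum of $1+\sum_j\alpha_jr_j$ over the tight reactions $(i,\alpha)$, or $0$ if there is none. In every other case, all species of the component receive the largest of the following types:
\begin{enumerate}[(i)]
\item $(m_j,r_j)$, for each predecessor $j$ outside the component with $m_j\geq1$;
\item $\big(1,\,1+q^{-1}\sum_j\beta_jr_j\big)$, for each cycle in the component whose cofactors involve only species with $m_j=0$, where $q$ is its length and $x^\beta$ is the product of its cofactors;
\item $(m_j+1,r_j)$, for each species $j$ with $m_j\geq1$ that occurs in the cofactor of an arc inside the component.
\end{enumerate}
Let $(m,r)$ be the largest type of any species. The Appendix shows that the tight graph has a cycle when $\Sigma$ is not pure, so $m\geq1$ and $r\geq1$. The waiting time of $\Sigma$ is
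\begin{equation}\label{Lambda}
\Lambda_\Sigma(\eps)=
\begin{cases}
\eps^{-k_\Sigma(w)}, & \text{if $\Sigma$ is pure},\\[2pt]
\eps^{-k_\Sigma(w)}\big(\log_m(1/\eps)\big)^{1/r}, & \text{otherwise}.
\end{cases}
\end{equation}

\subsection{Asymptotic Analysis}
The first theorem allows the doses to be small in any proportions.

\begin{theorem}\label{thm:uniform}
Let Assumptions~\ref{as:reach}--\ref{as:thr} hold. If some cut has an empty reduced network, then $\tau(\xi)=\infty$ for all sufficiently small doses. Otherwise, there are $c,C,\xi_0>0$ such that
\[
c\,\Pi(\xi)\leq\tau(\xi)\leq C\,\Pi(\xi)\log\frac{1}{\min_i\xi_i}
\qquad\text{for all }\xi\in(0,\xi_0]^{\mathcal T}.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix.

Now fix a rational $w\gg0$, let $\xi_i=\eps^{w_i}$, and write $\tau(\eps)$ for the delay. Let $k$ be the maximum of $k_\Sigma(w)$ over all cuts, or $0$ if there is no cut. When $k=0$, Theorem~\ref{thm:uniform} gives $\tau=O(\log(1/\eps))$. Longer finite delays are classified exactly.

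\begin{theorem}\label{thm:class}
Let Assumptions~\ref{as:reach}--\ref{as:thr} hold, and suppose that $0<k<\infty$. Then $\tau(\eps)\asymp\max_{\text{cuts }\Sigma}\Lambda_\Sigma(\eps)$. In particular, $k$ is rational and
\begin{equation}\label{list}
\tau(\eps)\asymp\eps^{-k}
\qquad\text{or}\qquad
\tau(\eps)\asymp\eps^{-k}\big(\log_m(1/\eps)\big)^{1/r},
\end{equation}
with an integer $m\geq1$ and a rational $r\geq1$. The first alternative holds if and only if every cut with $k_\Sigma(w)=k$ is pure.

Conversely, every law in \eqref{list} with rational $k>0$ occurs in a network with no labile cycle and a single trigger of dose $\eps$.
\end{theorem}
\noindent\textit{Proof.} See Appendix.

Rate constants enter \eqref{Pi} and \eqref{Lambda} only through the sets $B_\Sigma$. Without labile cycles they do not enter at all.

\begin{theorem}\label{thm:struct}
Let Assumptions~\ref{as:reach} and \ref{as:thr} hold, and suppose that there is no labile cycle.
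\begin{enumerate}[(a)]
\item The functions $\Pi$ and $\Lambda_\Sigma$ depend only on the wiring, the output and, for $\Lambda_\Sigma$, on $w$. The delay estimates of Theorems~\ref{thm:uniform} and \ref{thm:class} remain valid when the $\kappa_{i\alpha}$ and the nonzero $d_i$ vary measurably in time between fixed positive bounds. Here Assumption~\ref{as:thr} is imposed at the lower bounds of the $\kappa_{i\alpha}$ and the upper bounds of the $d_i$.
\item For constant rates and $0<k<\infty$, the rescaled response $x(\eps^{-k}s)$ converges as $\eps\to0$ for all but finitely many $s>0$. If the first alternative in \eqref{list} holds, then there is $\gamma\in(0,\infty)$ such that
\[
\tau(\eps)=(\gamma+o(1))\,\eps^{-k}.
\]
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix.

\begin{remark}
Changing a pool size rescales rate constants. Under Theorem~\ref{thm:struct}, patients with the same wiring therefore share the exponent, and in the pure case only $\gamma$ has to be identified. No feedback that modulates the rates within positive bounds can change the order of the delay. Part (a) also covers rate laws that stay within constant factors of those in \eqref{model}, such as Michaelis--Menten dependence on the precursor.
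\end{remark}

\section{Delay Law Application}\label{sec:app}

\subsection{Coagulation Results}
Consider \eqref{coag} with all species persistent, a dose $\eps$ of E, and output IIa. A cut that contains E, IXa or Xa has exponent zero. Among the other cuts, one that omits VIIIa retains the cycle Xa, IIa, VIIIa, which gives $3k\leq a_{\mathrm{IXa}}\leq1-k$. The cut $\{\mathrm{VIIIa}\}$ retains the chain E, IXa, Xa, IIa, Va, which gives $4k\leq1$.

The only remaining cut is $\{\mathrm{Va},\mathrm{VIIIa}\}$. It has $k=1/3$ and $a_{\mathrm{IIa}}=0$, so it is pure. The same inequalities show that Va and VIIIa, taken as outputs, have exponents at most $1/4$. They are therefore fully active on the time scale $\eps^{-1/3}$. Integrating the remaining chain gives
\[
x_{\mathrm{IIa}}(\eps^{-1/3}s)\to1-\exp\Big(-\tfrac16\kappa_1\kappa_3(\kappa_4+\kappa_5)s^3\Big),
\qquad
\tau(\eps)\sim\left(\frac{-6\log(1-\theta)}{\kappa_1\kappa_3(\kappa_4+\kappa_5)\,\eps}\right)^{1/3}.
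\]

Table~\ref{tab} lists the results of the same calculation for several variants. The fourth has an explosive component. In the fifth, the tight cycle has length three and its cofactor IXa has type $(0,1)$, so $r=4/3$.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\hline
Network & Output & A slowest cut & $a$ at IXa, Xa, IIa, VIIIa & Order of $\tau$\\
\hline
\eqref{coag} & IIa & $\{\mathrm{Va},\mathrm{VIIIa}\}$ & $2/3,\ 1/3,\ 0,\ -$ & $\eps^{-1/3}$\\
\eqref{coag} without the $\kappa_3$ reaction & IIa & $\{\mathrm{Va},\mathrm{VIIIa}\}$ & $1/2,\ 1/2,\ 0,\ -$ & $\eps^{-1/2}$\\
\eqref{coag} with IIa labile & IIa & $\{\mathrm{Va},\mathrm{VIIIa}\}$ & $1/2,\ 0,\ -,\ -$ & $\eps^{-1/2}$\\
\eqref{coag} with $\mathrm{XIa}\leftarrow\mathrm{IIa}$, $\mathrm{IXa}\leftarrow\mathrm{XIa}$ & IIa & $\emptyset$ & $3/7,\ 6/7,\ 5/7,\ 4/7$ & $\eps^{-1/7}$\\
\eqref{coag} & VIIIa & $\emptyset$ & $3/4,\ 3/4,\ 1/2,\ 1/4$ & $\eps^{-1/4}(\log(1/\eps))^{3/4}$\\
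\hline
\end{tabular}
\caption{Delay laws for variants of the coagulation network.}\label{tab}
\end{table}

Theorem~\ref{thm:uniform} also describes severe factor deficiencies. Reducing the factor VIII pool to a small fraction $\eta$ multiplies $\kappa_3$ by $\eta$. This is the same as adding a constant trigger of dose $\eta$ as a catalyst of that reaction. Formula \eqref{Pi} then gives $\Pi=\min\{\eps^{-1/2},(\eps\eta)^{-1/3}\}$, with a crossover at $\eta=\eps^{1/2}$.

The agreement between $1/3$ and the fitted value $0.322$ is only suggestive. Plasma contains inhibitors and factor XI, each of which changes the limiting exponent, and the experiments cover a finite range of doses.

\subsection{Comparison with Other Mass Action Systems}
Three examples show why the restrictions are needed. First, a labile cycle can make the exponent depend on a rate constant. The network
\[
\dot x_1=(1-x_1)x_2,\qquad \dot x_2=(1-x_2)(\eps+\kappa x_2)-x_2
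\]
has $k=1$ for $\kappa<1$ and $k=0$ for $\kappa>1$. This is an activation threshold of the kind studied in \cite{beltrami}.

Second, inactivation of second order permits irrational exponents. Let $\dot x_1=\kappa x_1x_2(1-x_1)$ and $\dot x_2=-x_2^2$, with $x(0)=(\eps,\eps)$. Then $x_1/(1-x_1)=\eps(1+\eps t)^\kappa/(1-\eps)$, so $\tau\asymp\eps^{-1-1/\kappa}$.

Third, catalytic inhibition can remove the power law altogether. Let $\dot u=-\eps u$, $\dot v=-uv$ and $\dot x_1=\eps v(1-x_1)$, with $u(0)=v(0)=1$ and $x_1(0)=0$. Then $v=\exp(-(1-e^{-\eps t})/\eps)$, and the integral of $v-e^{-1/\eps}$ over $[0,\infty)$ stays bounded as $\eps\to0$. Hence $\tau\asymp\eps^{-1}e^{1/\eps}$.

\section{Conclusions}\label{sec:concl}
Mass action kinetics alone does not force a power law delay. In nondegenerate activation networks, however, every finite small-dose delay with a positive exponent has the order of a rational power of the dose, possibly multiplied by a rational power of one iterated logarithm. Without labile cycles, this order can be read from the wiring. We have not treated degenerate rate constants, and we have proved convergence of the prefactor only for pure laws without labile cycles. The results concern the response to an initial dose. Deriving a delay equation that is valid for time-varying doses remains open.

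\section*{Appendix}
The letters $c$, $C$ and $K$ denote positive constants that do not depend on $\eps$ and may change from line to line. We use two facts about a non-negative matrix $A$. The number $\rho(A)$ is an eigenvalue with a non-negative eigenvector. If $\rho(A)<1$, then $Au\ll u$ for some $u\gg0$.

\medskip\noindent\textbf{Lemma \ref{lem:labile}.}
\begin{proof}
Write $\Phi=\Phi_\Sigma$. The labile vector field has components $(p_i+d_i)(\Phi_i-z_i)$, so at an equilibrium its Jacobian is nonsingular exactly when $I-\Phi'$ is. Consider a fixed point with support $M$, and let $N=L\setminus M$. For $i\in N$, every monomial of $p_i$ contains a species of $V\cup N$. The Jacobian is therefore block triangular with respect to $M$ and $N$.

(a) An equilibrium with support $M$ solves $(1-z_i)p_i/z_i=d_i$ for $i\in M$. By Sard's theorem, for almost every $d_M$ all solutions have a nonsingular $M$-block, and so there are countably many. At each of them, the $N$-block is a fixed matrix minus $\operatorname{diag}(d_N)$, which is nonsingular for almost every $d_N$. Fubini's theorem and a finite union over $M$ and $\Sigma$ give the first claim.

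If there is no labile cycle, then $\Phi'$ is nilpotent and $z=\Phi(z)$ can be solved one coordinate at a time. A coordinate is positive exactly when all catalysts of one of its reactions are positive.

(b) Call $\zeta\geq0$ \emph{attainable} if the last assertion of the lemma holds with $\zeta$ in place of $z^\Sigma/2$. This property is preserved when $\vartheta$ increases. If $\zeta$ is attainable, then scalar comparison in each equation, with $\vartheta$ close to $1$, shows that $\lambda\Phi(\zeta)$ is attainable for every $\lambda\in(0,1)$. Also $\Phi(\lambda\zeta)\geq\lambda^K\Phi(\zeta)$. Hence $\lambda\Phi^l(\zeta)$ is attainable for all $l$ and all $\lambda\in(0,1)$.

Call $\zeta$ \emph{strict} if $\zeta_i<\Phi_i(\zeta)$ whenever $\zeta_i>0$. Start with an attainable strict vector, initially $\zeta=0$. Its iterates increase to a fixed point $\bar z$, and $\lambda\bar z$ is attainable for every $\lambda\in(0,1)$. Let $M=\supp\bar z$, so that $\zeta_M\ll\bar z_M$. By Assumption~\ref{as:nondeg}, neither diagonal block of $\Phi'(\bar z)$ has spectral radius $1$.

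Suppose that the $M$-block has spectral radius greater than $1$, with eigenvector $v\geq0$. For small $\eta>0$ we have $\Phi(\bar z-\eta v)\leq\bar z-\eta v$. This follows by linearization where $v_i>0$, and by monotonicity elsewhere. Since $\zeta\leq\bar z-\eta v$, the iterates cannot converge to $\bar z$. Thus the $M$-block has spectral radius less than $1$. If the same holds for the $N$-block, we stop.

Otherwise, choose $u\gg0$ on $M$ with $\Phi'(\bar z)u\ll u$ on $M$. For small $\eta$, the vector $\zeta'=\bar z-\eta u$ is strict and attainable. For $\eta$ small and $\vartheta$ close to $1$, the matrix $(\partial_jp_i/d_i)_{i,j\in N}$ at $(\vartheta\one_\Sigma,\zeta')$ still has an eigenvalue greater than $1$, with an eigenvector $v\geq0$. Consequently there is $\sigma_0>0$ such that
\[
(1-\sigma v_i)\,p_i(\vartheta\one_\Sigma,\zeta'+\sigma v)-d_i\sigma v_i\geq c\,\sigma v_i
\qquad(i\in N,\ 0<\sigma\leq\sigma_0).
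\]
At the time $C\log(1/\delta)$ from which $z\geq\zeta'$, we still have $z\geq\delta^K\one$. Comparison with an exponentially growing multiple of $v$ gives $z_N\geq\sigma_0v$ after a further time $O(\log(1/\delta))$. So $\zeta'+\sigma_0v$ is attainable and strict, and its support is larger than $M$. We repeat the construction from this vector. After finitely many repetitions, $\rho(\Phi'(\bar z))<1$.

Finally, let $z'$ be any fixed point with $\rho(\Phi'(z'))<1$, and choose $u\gg0$ with $\Phi'(z')u\ll u$. For small $\eta$, solutions that start below $z'+\eta u$ stay below it. Hence every attainable vector is at most $z'$, and $\bar z\leq z'$.
\end{proof}

The next lemma replaces \eqref{model} by two inequalities for the reduced network.

\begin{lemma}\label{lem:ineq}
Fix $\Sigma\subset P$.
\begin{enumerate}[(a)]
\item There is $\theta_0>0$ such that, as long as $x_V\leq\theta_0\one$, every labile species outside $B_\Sigma$ is at most $C\|x_V\|_\infty$, and
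\begin{equation}\label{upper}
\dot x_i\leq C\sum_{(i,\alpha)\in R_\Sigma}x^\alpha\qquad(i\in V).
\end{equation}
\item Fix $\theta_1\in(0,1)$ and $c_0>0$. If all species in $B_\Sigma$ are at least $c_0$ at time $t$, then
\begin{equation}\label{lower}
x_i(t+h)\geq\min\{\theta_1,\ c\,h\,x(t)^\alpha\}\qquad\big((i,\alpha)\in R_\Sigma,\ h\geq1\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $M=\supp z^\Sigma$ and $N=L\setminus M$, and choose $u\gg0$ with $\Phi_\Sigma'(z^\Sigma)u\ll u$. Take $\eta$ small, and then $\theta_0$ small. The labile vector field is negative at $z^\Sigma+\eta u$ whenever $x_V\leq\theta_0\one$, so $z\leq z^\Sigma+\eta u$.

Let $\Psi(x_V,z_N)$ have components $p_i/d_i$, $i\in N$, evaluated at $x_\Sigma=\one$ and $z_M=z_M^\Sigma+\eta u_M$. Since $\dot z\geq0$, we have $z_N\leq\Psi(x_V,z_N)$. Moreover, $\Psi(0,0)=0$, and on the box $[0,\eta u_N]$ the derivative $\partial_{z_N}\Psi$ is close to the $N$-block of $\Phi_\Sigma'(z^\Sigma)$. Thus $\Psi(x_V,\cdot)$ is a monotone contraction of this box in the $u$-weighted maximum norm. It follows that $z_N\leq Q(x_V)$, where $Q(x_V)$ is its fixed point.

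Iteration from zero expresses $Q$ as a power series with non-negative coefficients and no constant term, convergent at $\theta_0\one$. This gives the bound on $z_N$. Insert $Q$ and the upper bounds for $x_{B_\Sigma}$ into $p_i$, for $i\in V$. The result is a series $F_i\geq p_i$ with non-negative coefficients, whose monomials are those generated by substitution in Section~\ref{sec:law}. Each is divisible by a monomial of $R_\Sigma$. Hence
\[
F_i(x_V)\leq F_i(\theta_0\one)\sum_{(i,\alpha)\in R_\Sigma}(x_V/\theta_0)^\alpha ,
\]
which proves \eqref{upper}.

(b) After time $t$, every species satisfies $\dot x_j\geq p_j(x(t))-Cx_j$. Therefore
\begin{equation}\label{onestep}
x_j(t+h')\geq c(h')\,p_j(x(t))\qquad(h'>0).
\end{equation}
Apply this finitely many times, along a substitution that generates $(i,\alpha)$. We obtain $p_i(x(t+1/2))\geq c\,x(t)^\alpha$. From then on, $\dot x_i\geq(1-\theta_1)c\,x(t)^\alpha$ until $x_i$ reaches $\theta_1$.
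\end{proof}

\begin{lemma}\label{lem:wait}
Let $R_\Sigma$ be nonempty, and put $k=k_\Sigma(w)$.
\begin{enumerate}[(a)]
\item Fix $\theta'\in(0,\theta_0]$. If the doses $\eps^{w_i}$ are at most $\theta'/2$, then $\|x_V(t)\|_\infty<\theta'$ for $t\leq c\,\eps^{-k}$.
\item Suppose that \eqref{lower} holds for $t\geq t_0$, and that $x_i(t_0)\geq\eps^{w_i}$ for $i\in\mathcal T\cap V$. Then some species in $V$ has reached $\theta_1$ by time $t_0+C\eps^{-k}\log(1/\eps)$.
\end{enumerate}
The constants are uniform for $\eps\leq1/2$ and bounded $w$. For fixed $w$ and small $\eps$, both $\eps^{-k}$ in (a) and $\eps^{-k}\log(1/\eps)$ in (b) can be replaced by $\Lambda_\Sigma(\eps)$.
\end{lemma}
\begin{proof}
Let $a$ be the greatest feasible vector. We start with two properties of the tight graph.

First, every species can be reached from tight triggers by tight reactions, in the sense of Assumption~\ref{as:reach}. To see this, let $U$ be the set of species that cannot. It contains no tight trigger, and every tight reaction with product in $U$ has a catalyst in $U$. So $a+\eta\one_U$ is feasible for small $\eta>0$, and $U$ is empty. This argument does not use the optimality of $k$.

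Second, if $a\gg0$, then the tight graph has a cycle. Otherwise we could choose $u\gg0$, in topological order, with $u_i\geq1+\langle\alpha,u\rangle$ for all tight reactions. Then $(k+\eta,a-\eta u)$ would be feasible for small $\eta>0$.

\emph{Proof of (b).} Put $y_i(s)=\eps^{-a_i}x_i(t_0+\eps^{-k}s)$, and consider times before any species in $V$ reaches $\theta_1$. For every tight reaction, \eqref{lower} becomes
\begin{equation}\label{step}
y_i(s+h)\geq c\,h\,y(s)^\alpha\qquad(h\geq\eps^k).
\end{equation}
The first property gives $y(s)\geq c\one$ for $s\geq n$. If $a_i=0$, then $i$ is not a tight trigger, so it has a tight reaction. Then $x_i=y_i$ reaches $\theta_1$ by $s=C$.

Next consider a closed walk of length $q$ through a species $j$, and let $x^\beta$ be the product of its cofactors. Adding the tight constraints along the walk gives
\begin{equation}\label{walk}
\langle\beta,a\rangle=qk .
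\end{equation}
Applying \eqref{step} along the walk gives $y_j(s+qh)\geq c\,h^qy(s)^\beta y_j(s)$. Consequently,
\begin{equation}\label{double}
y_j\big(s+C\,y(s)^{-\beta/q}\big)\geq2y_j(s).
\end{equation}
The step length used here is at least $\eps^k$, because \eqref{walk} gives $y^\beta=\eps^{-qk}x^\beta\leq\eps^{-qk}$.

If $a\gg0$, there is a cycle, and by \eqref{double} a species on it doubles in bounded time. Since $y_j\leq\eps^{-K}$, this can continue only until $s=C\log(1/\eps)$. This proves the uniform statement.

If a component is explosive, take a tight reaction whose product $i$ and catalysts $j',j$ lie in it. Choose a closed walk through $j$ that uses the arc $j'\to i$ of this reaction. Then $\beta_j\geq1$, so $y^\beta\geq c\,y_j$. The successive doubling times are bounded by a geometric series. From any $s\geq n$, the threshold is therefore reached within a further time
\begin{equation}\label{explode}
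C\,y_j(s)^{-1/q}.
\end{equation}
This completes the pure case.

Suppose that $\Sigma$ is not pure. We claim that, for $s$ larger than a constant,
\begin{equation}\label{growthlow}
y_i(s)\geq c\,s^{r_i}\quad\text{if }m_i=0,\qquad
y_i(s)\geq\exp_{m_i}(c\,s^{r_i})\quad\text{if }m_i\geq1 .
\end{equation}
We use induction over the components. The first bound follows from \eqref{step} on $[s/2,s]$. For the second, note that $y_i(s+1)\geq c\,y_j(s)$ along every arc. This gives rule (i), and spreads any bound of the second kind through a component. For a species $j$ on a cycle, repeated use of \eqref{double} on $[s/2,s]$ gives
\[
\log y_j(s)\geq c\,s\,y(s/2)^{\beta/q}.
\]
This gives rules (ii) and (iii), and proves \eqref{growthlow}. Since $y\leq\eps^{-K}\one$, the threshold is reached by $s=C(\log_m(1/\eps))^{1/r}$.

\emph{Proof of (a).} Define $y$ as above with $t_0=0$. Then $y(0)\leq\one$, and \eqref{upper} becomes
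\begin{equation}\label{scaled}
y_i'\leq C\sum_{(i,\alpha)\in R_\Sigma}\eps^{\langle\alpha,a\rangle-a_i-k}\,y^\alpha .
\end{equation}
All powers of $\eps$ here are non-negative. Thus $y_i(s)\leq y_i(0)+Cs$ for $s\leq c$, and so $x_i\leq\theta'/2+Cs$. This proves the uniform statement and the pure case.

Suppose that $\Sigma$ is not pure, and fix a small $\delta>0$. As long as $s$ and $\|y\|_\infty$ are at most $\eps^{-\delta}$, we have $\|x_V\|_\infty<\theta'$, because $a\gg0$. On the same interval, the terms of \eqref{scaled} that are not tight have total integral at most $1$. Hence $y\leq Y$ there, where
\[
Y_i'=C\sum_{(i,\alpha)\text{ tight}}Y^\alpha,\qquad Y(0)=3\cdot\one .
\]
No component is explosive. So on each component this system has the linear form $Y'=A(s)Y+b(s)$, where $A$ and $b$ are nondecreasing and are polynomials in earlier components. In particular, on that component,
\begin{equation}\label{gronwall}
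\|Y(s)\|\leq\big(C+s\|b(s)\|\big)\exp\big(s\|A(s)\|\big).
\end{equation}

We need a better bound when the component has a cycle and all of its cofactors involve only species with $m_j=0$. Give each arc $j\to i$ the weight $e_{ij}$ equal to the growth degree of $A_{ij}(s)$, and let $\mu$ be the largest mean weight of a cycle. The weights $e_{ij}-\mu$ have no positive cycle. Longest-path distances therefore give $u\geq0$ with $e_{ij}+u_j-u_i\leq\mu$ on every arc. The sum $W=\sum_i(1+s)^{-u_i}Y_i$ over the component then satisfies
\begin{equation}\label{weighted}
W'\leq C(1+s)^\mu W+C\|b(s)\|.
\end{equation}

Induction over the components, using \eqref{weighted} in this case and \eqref{gronwall} in all others, gives for $s\geq1$
\[
Y_i(s)\leq Cs^{r_i}\quad\text{if }m_i=0,\qquad
Y_i(s)\leq\exp_{m_i}(Cs^{r_i})\quad\text{if }m_i\geq1 .
\]
Thus $\|Y(s)\|_\infty<\eps^{-\delta}$ for $s\leq c(\log_m(1/\eps))^{1/r}$, which proves (a).
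\end{proof}

\noindent\textbf{Theorem \ref{thm:uniform}.}
\begin{proof}
Put $\eps=\min_i\xi_i$, so that $\xi_i=\eps^{w_i}$ with $0<w_i\leq1$. Let $\Sigma$ be a cut. By Lemma~\ref{lem:ineq}(a), there is $\theta'>0$ such that $x_1<\theta$ as long as $\|x_V\|_\infty<\theta'$. If $R_\Sigma$ is empty, then $x_V$ is constant and $\tau=\infty$ for small doses. Otherwise, Lemma~\ref{lem:wait}(a) gives $\tau\geq c\,\eps^{-k_\Sigma(w)}$. Maximizing over cuts proves the lower bound. If there is no cut, then $\tau\geq c$ because the vector field is bounded.

For the upper bound, choose $\theta_1<1$ larger than $\theta$ and than all the numbers $\vartheta$ in Lemma~\ref{lem:labile}. By Assumption~\ref{as:reach} and \eqref{onestep}, $x(1)\geq\eps^K\one$. Define the nondecreasing family
\[
\Sigma(t)=\{i\in P:x_i(t)\geq\theta_1\}.
\]
Fix $t\geq1$ and put $\Sigma=\Sigma(t)$. Lemma~\ref{lem:labile}(b) gives $z\geq z^\Sigma/2$ from time $t+C\log(1/\eps)$ onward. If $\Sigma$ is not a cut, then the output has reached $\theta$ by that time, by Assumption~\ref{as:thr}. If $\Sigma$ is a cut, then Lemmas~\ref{lem:ineq}(b) and \ref{lem:wait}(b) show that $\Sigma(\cdot)$ gains a species within a further time $C\eps^{-k_\Sigma(w)}\log(1/\eps)$. This can happen at most $n$ times.
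\end{proof}

\noindent\textbf{Theorem \ref{thm:class}.}
\begin{proof}
Repeat the preceding proof with the estimates of Lemma~\ref{lem:wait} for fixed $w$. This gives
\[
c\max_{\text{cuts}}\Lambda_\Sigma\leq\tau\leq C\max_{\text{cuts}}\Lambda_\Sigma+C\log(1/\eps).
\]
The last term is negligible because $k>0$. The functions in \eqref{Lambda} are totally ordered by growth, which gives \eqref{list} and the test for the first alternative.

For the converse, use a labile output that catalyzes nothing and is activated, at first order, by each of the other species. All other species are persistent, so $\emptyset$ is the only cut. Let $e$ be the trigger.

To obtain $\eps^{-k}$, choose a positive integer $\nu$ such that $k\nu$ is an integer. Take the chain $u_1\leftarrow e^{k\nu}$ and $u_{j+1}\leftarrow u_j$ for $j<\nu$. Its exponent is $k$, and $a=0$ at $u_\nu$.

To obtain the second law, write $r=1+\nu/q$, with integers $\nu\geq0$ and $q\geq1$ such that $k\nu$ and $kq$ are integers. Take the same chain with first reaction $u_1\leftarrow e^{k(\nu+q)}$, and put $g_0=u_\nu$. If $\nu=0$, omit the chain and put $g_0=e^{kq}$. For $l=1,\dots,m$, add species $v_{l,1},\dots,v_{l,q}$ with reactions
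\[
v_{l,1}\leftarrow e^{2kq},\qquad v_{l,1}\leftarrow g_{l-1}\cdot v_{l,q},\qquad v_{l,j+1}\leftarrow v_{l,j}\quad(j<q),
\]
and put $g_l=v_{l,q}$. The first cycle shows that any feasible exponent $k'$ satisfies $qk'\leq k(\nu+q)-\nu k'$, so $k'\leq k$. The value $k$ is feasible. Its greatest vector equals $1$ at $e$, $k(\nu+q-j)$ at $u_j$, and $k(2q-j)$ at $v_{l,j}$. These entries are positive, all reactions are tight, and no component is explosive. By rules (ii) and (iii), the $l$th cycle has type $(l,r)$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:struct}.}
\begin{proof}
(a) By Lemma~\ref{lem:labile}(a), Assumption~\ref{as:nondeg} holds and the sets $B_\Sigma$ depend only on the wiring. A solution with time-varying rates lies between the solutions with the slowest and the fastest constant rates. These two solutions obey the same delay law.

(b) Write $\tilde x(s)=x(\eps^{-k}s)$. The labile equilibrium equations can be solved successively, giving a monotone analytic map $z=Z(x_P)$. We have $z_j\leq p_j/(p_j+d_j)$ because $\dot z\geq0$. Also, $z_j(t+h)$ is at least $1-e^{-d_jh}$ times the value of $p_j/(p_j+d_j)$ at time $t$. By induction over the labile species, for every $\lambda\in(0,1)$ there is $H$ such that
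\begin{equation}\label{slave}
\lambda Z(x_P(t-H))\leq z(t)\leq Z(x_P(t))\qquad(t\geq H),
\end{equation}
and the upper bound holds for all $t$.

The flux $F_i(x_P)=p_i(x_P,Z(x_P))$ is a finite sum of monomials $x^\alpha$, with coefficients that are smooth and positive on the cube. Setting $x_\Sigma=\one$ in these monomials and keeping the minimal ones gives $R_\Sigma$. In particular, \eqref{upper} now holds at all times.

\emph{Step 1: slow sets.} Call $\Sigma\subset P$ \emph{slow} if $k_\Sigma(w)\geq k$. For a slow set, let $a^\Sigma$ be the greatest feasible vector at the value $k$, extended by zero on $\Sigma$. The constraints require $a_i+k\leq\langle\alpha,a\rangle$ for all monomials of $F_i$ with $i\notin\Sigma$. So if $\Sigma$ and $\Sigma'$ are slow, then $\max(a^\Sigma,a^{\Sigma'})$ is feasible for $\Sigma\cap\Sigma'$. It follows that $a^{\Sigma'}\leq a^\Sigma$ when $\Sigma\subset\Sigma'$. Since $P$ is slow, it also follows that every set $\Sigma$ has a least slow superset $\Sigma^+$.

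Suppose that $\tilde x_\Sigma(s)\to\one$ as $\eps\to0$. Take any $\theta_1$ close to $1$. As in the proof of Theorem~\ref{thm:uniform}, the family $\Sigma(t)$ leaves every set that is not slow within a time $o(\eps^{-k})$. It therefore reaches a slow superset of $\Sigma$ within such a time. Hence
\begin{equation}\label{closure}
\tilde x_{\Sigma^+}(s')\to\one\qquad\text{for every }s'>s .
\end{equation}
This argument uses only that the triggers are at least $\eps^{w_i}$ at time $s$.

\emph{Step 2: convergence between saturations.} For $s\geq0$, let $S(s)$ be the set of $i\in P$ such that $\tilde x_i(s')\to1$ for all $s'>s$. By \eqref{closure}, $S(s)$ is slow. The family $S$ is nondecreasing and right-continuous. It is thus constant on finitely many intervals $[s_l,s_{l+1})$ that cover $[0,\infty)$.

Put $\Sigma=S(s_l)$, $a=a^\Sigma$, and $y_i=\eps^{-a_i}\tilde x_i$ for $i\in V$. We show by induction on $l$ that $y$ has a finite continuous limit on $[0,s_{l+1})$. It converges at $s=0$. It converges on $[0,s_l)$ by the induction hypothesis, since $a$ decreases with $l$.

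Suppose that this limit is bounded on $[0,s_l)$. By \eqref{scaled}, $y$ is uniformly Lipschitz while it is bounded, so $y(s_l)$ converges too. For $s>s_l$ we have $\tilde x_\Sigma(s)\to\one$. By feasibility, the functions
\[
(1-\eps^{a_i}y_i)\,\eps^{-k-a_i}F_i\big(\tilde x_\Sigma,(\eps^{a_j}y_j)_{j\in V}\big)
\]
converge, locally uniformly in $y$, to a smooth vector field. By \eqref{slave} and $H\eps^k\to0$, every limit point of $y$ solves the corresponding differential equation. Uniqueness gives convergence for as long as that solution exists. The induction step can therefore fail only if the limit becomes unbounded as $s\uparrow s^*$, for some $s^*\in[s_l,s_{l+1})$.

\emph{Step 3: blow-up forces a new saturation.} Suppose that such an $s^*$ exists. On $[0,s^*)$, the limit satisfies \eqref{scaled} with only the tight terms. Coordinates with $a_i=0$ are bounded by $1$. In the tight graph restricted to $\{i:a_i>0\}$, take the first component, in topological order, that has an unbounded coordinate. It is explosive, since otherwise Gronwall's inequality would bound it. Choose a species $j$ and a closed walk in this component with $\beta_j\geq1$, as for \eqref{explode}. Let $b>0$ be the minimum of $a$ on the walk.

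Fix $\delta>0$. From $s^*+\delta$ onward, \eqref{lower} applies. So \eqref{step} holds, with its right side capped at $\theta_1\eps^{-a_i}$. The first property in the proof of Lemma~\ref{lem:wait} gives $y\geq c(\delta)\one$ at $s^*+2\delta$. Propagating the unbounded coordinate through the component gives $y_j(s^*+3\delta)\to\infty$. By the argument for \eqref{explode}, a species on the walk then reaches $\theta_1$ within a further time $o(1)$. Propagating along the walk once more gives $y_j(s^*+4\delta)\geq c(\delta)\eps^{-b}$.

From this time on, we may treat $j$ as a trigger with the additional constraint that its exponent is at most $a_j-b/2$. With this constraint, $\Sigma$ is not slow. Indeed, a feasible $a'$ would satisfy $a'\leq a$ and $a_j'<a_j$. Its constraints along the walk, together with \eqref{walk}, would give
\[
qk\leq\langle\beta,a'\rangle<\langle\beta,a\rangle=qk .
\]
By \eqref{closure} for the modified doses, a set strictly larger than $\Sigma$ saturates by $s^*+5\delta$. This set does not depend on $\delta$, which contradicts $S(s^*)=\Sigma$. The induction is complete.

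\emph{Step 4: the prefactor.} By Step 2 and \eqref{slave}, $\tilde x(s)$ has a limit $X(s)$ for all $s$ other than the $s_l$, and $X_L=Z(X_P)$. For $i\in P$, the function $-\log(1-x_i(t))$ is convex, and its initial value tends to zero. Hence $X_i$ is strictly increasing wherever $0<X_i<1$.

We claim that $X_1$ cannot equal $\theta$ on an interval. This is now clear for a persistent output. For a labile output, shrink the interval so that each persistent coordinate is identically $0$, identically $1$, or strictly increasing. By monotonicity, $Z_1$ equals $\theta$ on a box in the increasing coordinates. By analyticity, it still equals $\theta$ when these coordinates are set to $1$. Then $\theta=z_1^{\Sigma'}$ for some $\Sigma'$, contrary to Assumption~\ref{as:thr}.

It follows that $\eps^k\tau(\eps)$ converges to $\gamma=\inf\{s:X_1(s)>\theta\}\in[0,\infty]$. If $\tau\asymp\eps^{-k}$, then $\gamma$ is positive and finite.
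\end{proof}

\end{document}
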